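# A Uniform Gap between Loss Minimization and Optimal Robustness in Generalized Pareto Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally-robust estimators are specified by their influence functions and computed from a starting estimator. Many competitors minimize an average loss instead. We show that in the generalized Pareto model with known threshold and positive shape, loss minimizers cannot come arbitrarily close to robust optimality at all parameter values at once. The losses considered are Fisher consistent, have no auxiliary parameters, and satisfy standard conditions for asymptotic normality.

On a small parameter ball of radius $\delta$, every such loss misses the optimum among asymptotically linear estimators by at least $c\delta^2$ somewhere, with $c>0$ independent of the loss. This holds for the maximal asymptotic mean squared error on shrinking gross error neighborhoods, the gross error sensitivity, the efficiency under unknown radius, and Hampel's constrained variance. For the first criterion it also holds in the normal location-scale model.

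These results follow from a rigidity theorem for twice continuously differentiable models of any dimension. If a field of influence functions satisfies a first-order non-integrability condition at one point, then its uniform distance on the $\delta$-ball from the influence functions of all such losses has exact order $\delta$. No common bound on the size or conditioning of the Hessians is needed. The worst case over the parameter is essential: on a small ball, the optimal mean squared error can be approached outside a set of arbitrarily small measure.

*MSC:* 62F35, 62F12, 62G32

## 1. Introduction

This paper asks whether optimally-robust estimators can be obtained by minimizing a loss. Our starting point is the study of generalized Pareto distributions (GPDs) by Ruckdeschel and Horbenko (2013), which is motivated by capital calculations for operational risk. They determine the influence functions that are optimal on shrinking gross error neighborhoods. These come without a criterion function, so they are realized by a one-step correction, and much of the effort goes into a suitable starting estimator.

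An estimator
$$\hat\theta_n=\operatorname*{argmin}_\theta\sum_{i=1}^n\rho(X_i,\theta)\tag{1.1}$$
needs no such device in its definition. Its criterion also ranks competing fits, can be penalized, and defines a generalized posterior. One would therefore like a loss $\rho$ that makes (1.1) optimally robust, or nearly so, at every parameter value. For one parameter, such a loss is found locally by integration. For shape and scale of a heavy-tailed GPD, we show that regular losses cannot even approach this goal.

**Literature:** The optimality theory is that of Hampel et al. (1986) and Rieder (1994), extended to unknown radius by Rieder, Kohl and Ruckdeschel (2008). For the GPD it is implemented through estimating equations by Dupuis (1998) and through one-step estimators by Ruckdeschel and Horbenko (2013).

Robust losses include the density power divergence of Basu et al. (1998), applied to the GPD by Juárez and Schucany (2004), and other proper scoring rules (Dawid, Musio and Ventura 2016). Bissiri, Holmes and Walker (2016) base posterior updating on losses. Roy et al. (2026) optimize the trade-off between variance and breakdown point within a family of divergences.

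It is classical that a multivariate estimating function need not be a gradient; Li and McCullagh (1994) project such functions onto a class of gradients. The symmetry condition that the gradient of a consistent loss must satisfy goes back to Osband (1985); see Fissler and Ziegel (2016). The closest work is Dimitriadis, Fissler and Ziegel (2020). They show that loss minimizers can fail to attain the semiparametric efficiency bound for functionals such as a pair of quantiles, using the known description of all consistent losses. We require consistency only on a parametric model, which allows far more losses, and we exclude approximation as well as attainment.

**Considered estimators:** We compare the estimators (1.1) with four optimal ones:

- the most bias-robust estimator (MBRE);
- the estimator of minimal maximal mean squared error (OMSE);
- the radius-maximin estimator (RMXE);
- Hampel's optimal B-robust estimator (OBRE).

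The loss is arbitrary apart from Fisher consistency, a Lipschitz and differentiability condition, and a nonsingular expected Hessian.

**Contribution of this article:** Theorem 4.2 is a quantitative obstruction to approximating influence functions by those of loss minimizers. It applies in any smooth model to fields that we call *twisted*. Theorems 5.2 and 5.3 deduce a positive worst-case efficiency gap, uniform over all these losses, for GPDs with positive shape and for normal location and scale.

The difficulty lies in the uniformity. The influence function of (1.1) is $-H^{-1}\nabla\rho$, where $H$ is the expected Hessian. Along a sequence of losses, $H$ may oscillate, grow exponentially in $\theta$, or degenerate, while the influence functions stay bounded. We use Fisher consistency to bound integrals of the minors of $H$ at a scale selected by the loss itself. This step adapts the parametrization of monotone maps by Minty (1962), as used for area bounds by Alberti and Ambrosio (1999).

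Proposition 4.3, which borrows the idea of Alberti's (1991) Lusin theorem for gradients, shows that no obstruction at a prescribed parameter value exists.

**Structure of the paper:** Section 2 fixes models and risks, and Section 3 defines the estimators. Section 4 contains the general results and Section 5 their application. Section 6 concludes. Proofs are in the Appendix.

## 2. Model Setting

### 2.1 Smooth Models and the Generalized Pareto Distribution

Let $\nu$ be a probability measure and $V=L_2(\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For vector-valued functions, inner products are taken coordinatewise and $\|\psi\|^2=\sum_l\|\psi^l\|^2$. Let $B_\delta\subset\mathbb R^k$ be the open ball of radius $\delta$ about a fixed $\theta_0$. We assume throughout:

**(M)** Near $\theta_0$, the law $P_\theta$ has a $\nu$-density $p_\theta$, and $\theta\mapsto p_\theta$ is twice continuously differentiable as a map into $V$.

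The GPD with threshold $0$ has density $\beta^{-1}(1+\xi x/\beta)^{-1-1/\xi}$ on $x\ge0$. We take $\xi>0$ and, as Ruckdeschel and Horbenko do, use the Euclidean norm for $\theta=(\xi,\log\beta)$. Put
$$s=\log(1+\xi x/\beta),\qquad v=e^{-s},\qquad \kappa=(-1/\xi,\,1)^\top .$$
Under $P_\theta$, the variable $s/\xi$ is standard exponential. The $\theta$-gradients at fixed $x$ and the scores are
$$\nabla s=-(1-v)\kappa,\qquad \nabla v=v(1-v)\kappa,\qquad \Lambda=(s/\xi^2,\,-1)^\top+(1+1/\xi)(1-v)\kappa .\tag{2.1}$$
Thus $\Lambda$ is an invertible affine function of $(s,v)$. For $\nu$ we take any GPD with shape larger than $\xi_0$.

In the normal model we use $\theta=(\mu,\sigma)$ and a normal $\nu$ with standard deviation larger than $\sigma_0$.

In both examples, $p_\theta$ and its first three $\theta$-derivatives are bounded, uniformly near $\theta_0$, so (M) holds. Also, $p_\theta$ is uniformly bounded away from zero on compact subsets of the sample space.

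### 2.2 Gross Errors and Risks

An *influence function* (IF) at $\theta$ is a $\psi\in V^k$ with
$$\langle\psi,p_\theta\rangle=0,\qquad \langle\psi,\partial_jp_\theta\rangle=e_j\quad(j=1,\dots,k),\tag{2.2}$$
where $e_j$ is the $j$th unit vector. A *field* assigns an IF $\psi_\theta$ to each $\theta$ near $\theta_0$.

Write $\mathrm{GES}(\psi)=\operatorname{ess\,sup}|\psi|$, and let $b_{\min}$ be its minimum over the IFs at $\theta$. On gross error neighborhoods of radius $r/\sqrt n$, an asymptotically linear estimator with IF $\psi$ has maximal asymptotic mean squared error
$$\mathrm{asMSE}_r(\psi)=\mathrm E_\theta|\psi|^2+r^2\,\mathrm{GES}(\psi)^2 .$$
With $\mathcal I$ the Fisher information, its least efficiency over all radii is
$$\mathrm{eff.ru}(\psi)=\min\left\{\frac{\operatorname{tr}\mathcal I^{-1}}{\mathrm E_\theta|\psi|^2},\ \frac{b_{\min}^2}{\mathrm{GES}(\psi)^2}\right\}.$$
See Ruckdeschel and Horbenko (2013, Sections 3 and 4.1). All our statements about risk concern these quantities.

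## 3. Estimators

### 3.1 Optimal Estimators

An IF has *Hampel form*, with multipliers $A\in\mathbb R^{k\times k}$, $a\in\mathbb R^k$ and $b>0$, if
$$\psi=wY,\qquad Y=A\Lambda-a,\qquad w=\min\{1,b/|Y|\}.\tag{3.1}$$

**Proposition 3.1** (Rieder 1994, Theorems 5.5.1 and 5.5.7). *In an $L_2$-differentiable model with nonsingular Fisher information:*

1. *For $0<r<\infty$, $\mathrm{asMSE}_r$ is minimized by an IF of form (3.1) with $r^2b=\mathrm E(|Y|-b)_+$ (OMSE).*
2. *For $b_{\min}<b<\infty$, $\mathrm E|\psi|^2$ is minimized subject to $\mathrm{GES}\le b$ by an IF of form (3.1) (OBRE).*
3. *The value $b_{\min}$ is attained by an IF equal to $b_{\min}Y/|Y|$ on $\{Y\ne0\}$, for some $Y=A\Lambda-a$ that is not a.s. zero (MBRE).*

The RMXE is the maximizer of eff.ru. The next lemma quantifies the usual optimality argument.

**Lemma 3.2.** *Let $\psi$ be an IF of form (3.1).*

*(a) With $z=\mathrm E(w\Lambda)/\mathrm Ew$, we have $a=Az$ and $A\,\mathrm E[w(\Lambda-z)(\Lambda-z)^\top]=I$.*

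*(b) Every IF $\varphi$ with $b'=\mathrm{GES}(\varphi)<\infty$ satisfies*
$$\mathrm E|\varphi-\psi|^2\le \mathrm E|\varphi|^2-\mathrm E|\psi|^2+2(b'-b)\,\mathrm E(|Y|-b)_+ .\tag{3.2}$$
*If $r^2b=\mathrm E(|Y|-b)_+>0$, then*
$$\mathrm E|\varphi-\psi|^2+r^2(b'-b)^2\le\mathrm{asMSE}_r(\varphi)-\mathrm{asMSE}_r(\psi).\tag{3.3}$$

*(c) If $|Y|\ge b$ a.s., then $b=b_{\min}$.*

**Lemma 3.3.** *In the GPD model with $\xi_0>0$, the following fields have Hampel form with continuously differentiable multipliers near $\theta_0$: the OMSE for fixed $r\in(0,\infty)$, the MBRE, the RMXE, and the OBRE for fixed finite $b>b_{\min}(\theta_0)$.*

### 3.2 Loss Minimizers

By a *loss on $B_\delta$* we mean a function $\rho(x,\theta)$, measurable in $x$, with three properties.

**(L1)** Locally in $B_\delta$, $|\rho(x,\theta)-\rho(x,\theta')|\le\ell(x)|\theta-\theta'|$ for some $\ell\in V$. For each $\theta$, the function $\rho(x,\cdot)$ is differentiable at $\theta$ for $\nu$-a.e. $x$.

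**(L2)** $\mathrm E_\theta[\rho(X,\theta')-\rho(X,\theta)]\ge0$ for all $\theta,\theta'\in B_\delta$.

**(L3)** The matrix $H(\theta)$ with entries $H_{ij}=-\langle\partial_i\rho(\cdot,\theta),\partial_jp_\theta\rangle$ is nonsingular for each $\theta$.

Put $R_\theta=\rho(\cdot,\theta)-\rho(\cdot,\theta_0)$. By dominated convergence, $R$ is a locally Lipschitz, everywhere differentiable map into $V$. Define
$$\psi^\rho_\theta=-H(\theta)^{-1}\nabla R_\theta .\tag{3.4}$$

**Lemma 3.4.** *The matrix $H(\theta)$ is symmetric positive definite, $\psi^\rho_\theta$ is an IF at $\theta$, and*
$$\langle R_{\theta+h}-R_\theta,p_\theta\rangle=\tfrac12h^\top H(\theta)h+o(|h|^2).$$

In our two examples $p_\theta$ is bounded, so $\ell\in L_2(P_\theta)$. By van der Vaart (1998, Theorem 5.23), consistent minimizers (1.1) are then asymptotically linear with IF $\psi^\rho_\theta$. The negative log-likelihood and the density power divergences give losses in this sense. Neither convexity nor equivariance is required.

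## 4. Distance to the Loss Minimizers

### 4.1 Twisted Fields

**Definition 4.1.** A field $\psi$ is *twisted at $\theta_0$* if it is differentiable there as a map into $V^k$, and no nonzero symmetric positive semidefinite matrix $K$ satisfies, at $\theta_0$,
$$\partial_i(K\psi)_j-\partial_j(K\psi)_i\in\operatorname{span}\{\psi^1,\dots,\psi^k\}\qquad\text{for all }i<j.\tag{4.1}$$

For $k=2$, it suffices that $\partial_2\psi^1$, $\partial_1\psi^2$ and $\partial_1\psi^1-\partial_2\psi^2$ be linearly independent modulo $\psi^1,\psi^2$.

If $\psi=\psi^\rho$ for a twice differentiable loss, symmetry of second derivatives gives (4.1) with $K=H(\theta_0)$. So a twisted field does not come from such a loss. Our main general result is that it is not even a uniform limit of fields that come from losses.

**Theorem 4.2.** *Assume (M), and let $\psi$ be twisted at $\theta_0$.*

*(a) There are $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$,*
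$$c\,\delta\ \le\ \inf_\rho\ \sup_{\theta\in B_\delta}\|\psi^\rho_\theta-\psi_\theta\|\ \le\ C\delta,$$
*where the infimum runs over all losses on $B_\delta$.*

*(b) Every dense linear subspace $V_0\subset V$ contains functions $\zeta_1,\dots,\zeta_N$ with the following property. For each $D<\infty$ there are $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$, every loss on $B_\delta$ with $\sup_\theta\|\psi^\rho_\theta\|\le D$ satisfies*
$$\sup_{\theta\in B_\delta}\ \max_{\alpha\le N}|\langle\psi^\rho_\theta-\psi_\theta,\zeta_\alpha\rangle|\ge c\,\delta .$$

The upper bound in (a) is achieved by freezing the IF at the center of the ball:
$$\rho^0(x,\theta)=\tfrac12|m(\theta)|^2-m(\theta)\cdot\psi_{\theta_0}(x),\qquad m(\theta)=\langle\psi_{\theta_0},p_\theta\rangle .\tag{4.2}$$
So no loss improves on this simple choice by more than a constant factor.

### 4.2 What Losses Can Achieve

**Proposition 4.3.** *Assume (M), and let $\psi$ be a field bounded uniformly in $x$ and $\theta$. For all sufficiently small $\delta$:*

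*(a) For every finite subset of $B_\delta$, some loss on $B_\delta$ has $\psi^\rho_\theta=\psi_\theta$ on that subset.*

*(b) For every $\eta>0$ there are a loss on $B_\delta$ and an exceptional set of Lebesgue measure less than $\eta$ such that every other $\theta\in B_\delta$ satisfies $\sup_x|\psi^\rho_\theta-\psi_{\theta'}|<\eta$ for some $\theta'$ with $|\theta-\theta'|<\eta$.*

**Remark 4.4** (One parameter). Let $k=1$, and let $\psi_\theta(x)$ be bounded and continuous in $\theta$. Put $\rho=-\int_{\theta_0}^\theta\psi_t\,dt$. Then $H=1$ and $\partial_\theta\mathrm E_z\rho=\theta-z+O(|\theta-z|^2)$. So $\rho$ is a loss on a small interval, and $\psi^\rho=\psi$.

**Remark 4.5** (Auxiliary parameters). The restriction to losses in $\theta$ alone matters. For a bounded field and small $\delta$, consider on $B_\delta\times\mathbb R^k$
$$\bar\rho(x;\vartheta,\theta)=M\rho^0(x,\vartheta)+\tfrac12|\theta-\vartheta|^2-(\theta-\vartheta)\cdot\psi_\vartheta(x).$$
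Up to a constant, twice its expectation under $P_z$ is
$$M|m(\vartheta)-m(z)|^2+|\theta-\vartheta-\mathrm E_z\psi_\vartheta|^2-|\mathrm E_z\psi_\vartheta|^2 .$$
Since $Dm(\theta_0)=I$ and $\mathrm E_z\psi_\vartheta=O(|z-\vartheta|)$, the unique minimizer for large $M$ is $(z,z)$. Every empirical minimizer satisfies $\hat\theta=\hat\vartheta+n^{-1}\sum_i\psi_{\hat\vartheta}(X_i)$. This is the one-step construction, with the auxiliary parameter as starting estimator.

## 5. Application to Optimally-Robust Estimation

**Proposition 5.1.** *(a) In the GPD model with $\xi_0>0$, every field of Hampel form with continuously differentiable multipliers is twisted at $\theta_0$.*

*(b) In the normal location-scale model, the OMSE field is twisted at every $\theta_0$, for every $r\in(0,\infty)$.*

**Theorem 5.2.** *Consider the GPD model with known threshold and $\xi_0>0$. Fix $r\in(0,\infty)$ and a finite $b>b_{\min}(\theta_0)$. There are $c,\delta_0>0$ such that, for every $0<\delta\le\delta_0$ and every loss $\rho$ on $B_\delta$, each of the following holds at some $\theta\in B_\delta$:*

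*(a) $\mathrm{asMSE}_r(\psi^\rho_\theta)\ge\mathrm{asMSE}_r(\mathrm{OMSE})+c\delta^2$.*

*(b) $\mathrm{GES}(\psi^\rho_\theta)\ge\mathrm{GES}(\mathrm{MBRE})+c\delta^2$.*

*(c) $\mathrm{eff.ru}(\psi^\rho_\theta)\le\mathrm{eff.ru}(\mathrm{RMXE})-c\delta^2$.*

*(d) Either $\mathrm{GES}(\psi^\rho_\theta)>b$, or $\mathrm E_\theta|\psi^\rho_\theta|^2$ exceeds the corresponding value for the OBRE with bound $b$ by at least $c\delta^2$.*

**Theorem 5.3.** *Assertion (a) of Theorem 5.2 also holds in the normal location-scale model, at every $\theta_0$ and for every $r\in(0,\infty)$.*

In the normal model, a location-scale equivariant field has constant efficiency. Losses with equivariant fields therefore have efficiency at most $1-c'$ relative to the OMSE at *every* parameter value, with $c'>0$ independent of the loss.

Without equivariance, the bad parameter values can be rare. In both models the OMSE field is bounded near $\theta_0$ and has continuous risk. So for every $\eta>0$, Proposition 4.3 gives a loss whose asMSE is within $\eta$ of the optimum outside a set of measure $\eta$.

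## 6. Conclusion

In the GPD model with positive shape, a loss satisfying (L1)–(L3) cannot replace the estimating equations or one-step corrections used for optimally-robust estimation. On any open parameter set, the worst-case shortfall is bounded below by a positive constant common to all such losses. For the OMSE, the same is true for normal location and scale. In other smooth models, failure of the single linear condition (4.1) for all nonzero $K\succeq0$ is enough to separate a differentiable field from all loss minimizers.

We have not evaluated the constants, and the gap may be numerically small. Shapes $\xi\le0$ are not treated. Nor are criteria that are not sample averages, such as the Cramér–von Mises distance with a parameter-dependent weight.

## Appendix: Proofs

**Proof of Lemma 3.2:** Part (a) restates (2.2).

By (2.2), every IF $\varphi$ has $\mathrm E\,\varphi\cdot Y=\operatorname{tr}A$. Hence
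$$\mathrm E|\varphi|^2-\mathrm E|\psi|^2=\mathrm E|\varphi-\psi|^2-2\,\mathrm E(Y-\psi)\cdot(\varphi-\psi).$$
Since $Y-\psi=(|Y|-b)_+\psi/b$, we have $(Y-\psi)\cdot(\varphi-\psi)\le(|Y|-b)_+(b'-b)$. This gives (3.2), and (3.3) follows by substitution.

In (c), $b\,\mathrm E|Y|=\operatorname{tr}A\le\mathrm{GES}(\varphi)\,\mathrm E|Y|$ for every IF $\varphi$. ∎

**Proof of Lemma 3.3:** We use here and below that $s$ and $v=e^{-s}$ are algebraically independent on every interval. For invertible $A$, a polynomial in $Y$ that vanishes on an $x$-interval is therefore zero.

*OMSE.* Consider the equations
$$\mathrm E\psi=0,\qquad \mathrm E\psi\Lambda^\top=I,\qquad r^2b=\mathrm E(|Y|-b)_+ .\tag{A.1}$$
Written as integrals against the exponential law of $s/\xi$, they do not involve $\beta$. They are $C^1$ in $(A,a,b,\xi)$ near a solution. Indeed, $\{|Y|=b\}$ is a null set, and the integrands are locally Lipschitz with constants polynomial in $s$.

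Let $(\dot A,\dot a,\dot b)$ lie in the kernel of the Jacobian with respect to $(A,a,b)$. Put $\dot Y=\dot A\Lambda-\dot a$ and $U=\{|Y|<b\}$. On $U^c$, let $\dot Y_\parallel=\dot Y\cdot Y/|Y|$, and let $\dot Y_\perp$ be the part of $\dot Y$ orthogonal to $Y$. The linearized equations give
$$\mathrm E\,\dot\psi\cdot\dot Y=0,\qquad (r^2+P(U^c))\,\dot b=\mathrm E\,\dot Y_\parallel1_{U^c}.$$
Combining them,
$$\mathrm E|\dot Y|^21_U+\mathrm E\frac b{|Y|}|\dot Y_\perp|^21_{U^c}+(r^2+P(U^c))\,\dot b^2=0.$$
So $\dot b=0$, and $\det(Y,\dot Y)=0$ for large $x$. This is a polynomial identity in which $\dot Y$ is affine in $Y$, so $\dot Y=\gamma Y$ for a scalar $\gamma$. Now $\mathrm E\,\dot Y_\parallel1_{U^c}=0$ forces $\gamma=0$.

The implicit function theorem gives $C^1$ solutions of (A.1). By (3.3), they define the OMSE.

*MBRE.* Take $Y$ from Proposition 3.1(3) at $\theta_0$. By analyticity, $Y\ne0$ a.e. No $d\ne0$ can satisfy $d\cdot Y\ge0$ a.e., since then $d\cdot\psi=0$ by centering, contrary to (2.2).

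It follows that $A$ is invertible. It also follows that $Y$ has no zero, because the curve $(s,e^{-s})$ lies on one side of each of its tangents. Thus $|Y|\ge c(1+s)$.

Rescale $Y$ so that $|Y|\ge2b_{\min}$. Then (A.1) holds with $b=b_{\min}$ for some $r\in(0,\infty)$. For this $r$, the nearby solutions still satisfy $|Y|>b$ everywhere. By Lemma 3.2(c), they define the MBRE. In particular, $b_{\min}$ is $C^1$.

*OBRE.* Use the first two equations of (A.1), with $\dot b=0$. The kernel argument gives $\dot Y=0$ on $U$. By Lemma 3.2(c), $U$ contains an interval, so $\dot Y=0$ identically. Hence $A$, $a$ and $W(b,\xi)=\mathrm E|\psi|^2$ are $C^1$ in $(b,\xi)$. Optimality follows from (3.2).

*RMXE.* On $(b_{\min},\infty)$, the function $W(\cdot,\xi)$ is nonincreasing. It exceeds $\operatorname{tr}\mathcal I^{-1}$, because the efficient IF is unbounded. So
$$b^2\operatorname{tr}\mathcal I^{-1}-b_{\min}^2W(b,\xi)$$
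has positive $b$-derivative and changes sign. Its zero $b(\xi)$ is $C^1$. The OBRE with this bound equalizes the two terms in eff.ru, and no IF improves both. It is therefore the RMXE. ∎

**Proof of Lemma 3.4:** By (L2), $\langle\nabla R_\theta,p_\theta\rangle=0$. Together with (3.4), this gives (2.2).

The function $G(\theta)=-\langle R_\theta,p_\theta\rangle$ thus has the differentiable gradient $-\langle R_\theta,\nabla p_\theta\rangle$. Its Hessian $H-\langle R_\theta,\nabla^2p_\theta\rangle$ is symmetric, so $H$ is symmetric.

Adding two instances of (L2) gives
$$\langle R_{\theta'}-R_\theta,\ p_\theta-p_{\theta'}\rangle\ge0.\tag{A.2}$$
Letting $\theta'\to\theta$ shows $H\succeq0$, and (L3) gives $H\succ0$.

For the expansion, subtract a fixed element of $V$ so that $R_\theta=0$. Then $G(\theta+h)=\frac12h^\top Hh+o(|h|^2)$, and
$$\langle R_{\theta+h},p_\theta\rangle=-G(\theta+h)+\langle R_{\theta+h},p_\theta-p_{\theta+h}\rangle=\tfrac12h^\top Hh+o(|h|^2).\qquad∎$$

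**Proof of Theorem 4.2:** We first prove (b). Take $\theta_0=0$. Constants $c,C$ may depend on the model, $\psi$, $V_0$ and $D$, but never on $\rho$ or $\delta$. We repeatedly use
$$\nabla R=-H\psi^\rho,\qquad\|\psi^\rho\|\le D,\qquad |H|\le\operatorname{tr}H.\tag{A.3}$$

*Step 1: the test functions.* Let $Z$ be the orthogonal complement in $V$ of the coordinates of $\psi_0$. It has finite codimension, so $Z\cap V_0$ is dense in $Z$.

For $\zeta\in Z\cap V_0$, put $L_{li}=\langle\partial_i\psi^l_0,\zeta\rangle$. For an antisymmetric matrix $\Omega$, define a linear functional on symmetric matrices by
$$T_{\zeta,\Omega}(K)=\sum_{i,j,l}\Omega_{ij}L_{li}K_{jl}=\sum_{i,j}\Omega_{ij}\langle\partial_i(K\psi)_j,\zeta\rangle .$$
The common kernel of these functionals is the space of solutions of (4.1). By assumption, it misses the compact convex set $\{K\succeq0:\operatorname{tr}K=1\}$.

By separation, some linear functional vanishes on that kernel and is at least $1$ on this set. It is a linear combination of the $T_{\zeta,\Omega}$. So there are finitely many $(\zeta_\alpha,\Omega_\alpha)$, with associated matrices $L_\alpha$, such that
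$$\sum_\alpha T_{\zeta_\alpha,\Omega_\alpha}(K)\ge\operatorname{tr}K\qquad\text{for all }K\succeq0.\tag{A.4}$$

*Step 2: upper bounds on $H$ at every scale.* Let $\sigma_2(H)=\sum_{i<j}\lambda_i\lambda_j$, where the $\lambda_i$ are the eigenvalues of $H$. For any $R^*\in V$ and $t>0$, put
$$E(t)=\{\theta\in B_\delta:\|R_\theta-R^*\|\le t\},\qquad\tau=t/\delta .$$
We claim that
$$\int_{E(t)}\operatorname{tr}H\,d\theta\le C\tau\delta^k,\qquad\int_{E(t)}\sigma_2(H)\,d\theta\le C\tau^2\delta^k.\tag{A.5}$$

Let $C_1$ bound the norms of the first and second derivatives of $p_\theta$ in unit directions near $0$. Take $\delta_0\le1/C_1$, so that $C_1t\le\tau$. Define
$$g(\theta)=-\langle R_\theta-R^*,\nabla p_\theta\rangle .$$
On $E(t)$ we have $|g|\le C_1t$ and $Dg=H+S$, where $S$ is symmetric and $|S|\le C_1t$.

For $\theta,\theta'\in E(t)$, Taylor's formula gives
$$\big|\langle R_\theta-R^*,p_{\theta'}-p_\theta\rangle+g(\theta)\cdot(\theta'-\theta)\big|\le\tfrac12C_1t|\theta'-\theta|^2 .$$
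Combining this, the same estimate with $\theta$ and $\theta'$ exchanged, and (A.2), we obtain
$$(g(\theta')-g(\theta))\cdot(\theta'-\theta)\ge-\tau|\theta'-\theta|^2 .$$

The locally Lipschitz map $\Gamma(\theta)=g(\theta)+2\tau\theta$ is therefore injective on $E(t)$. There it satisfies $|\Gamma|\le(C_1+2)t$ and $D\Gamma\succeq H+\tau I$. By the area formula,
$$\int_{E(t)}\det(H+\tau I)\,d\theta\le Ct^k .$$
Divide by $\tau^k$ and use $\det(I+H/\tau)\ge\operatorname{tr}H/\tau+\sigma_2(H)/\tau^2$. This proves (A.5).

*Step 3: a matching lower bound at one scale.* Let $B'=B_{\delta/2}$. Let $t$ be the infimum of all $t'>0$ such that, for some $\theta\in B'$,
$$\operatorname{vol}\{\theta'\in B':\|R_{\theta'}-R_\theta\|\le t'\}\ge\tfrac12\operatorname{vol}B'.$$
Since $R$ is bounded on $B'$, $t$ is finite. If $t=0$, compactness would give a level set of $R$ with positive volume. But $H\succ0$ makes the derivative of $R$ injective, so level sets consist of isolated points. Hence $0<t<\infty$.

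Choose $\theta^*\in B'$ such that, with $R^*=R_{\theta^*}$, the set $E(2t)\cap B'$ fills at least half of $B'$. From now on, $t$, $\tau=t/\delta$ and $R^*$ are fixed. Put $h=1_{E(3t)\cap B'}\operatorname{tr}H$.

For each $\theta\in E(2t)\cap B'$, at least half of the points $\theta'\in B'$ satisfy $\|R_{\theta'}-R_\theta\|>t/2$. Follow the segment from $\theta$ to such a $\theta'$ until $R$ first reaches distance $t/2$ from $R_\theta$. This part of the segment lies in $E(3t)\cap B'$. So (A.3) gives
$$t/2\le D\delta\int_0^1h\big((1-q)\theta+q\theta'\big)\,dq .$$

Integrate over these pairs, whose total volume is at least $(\operatorname{vol}B')^2/4$. Changing variables in $\theta'$ for $q\ge\frac12$, and in $\theta$ for $q<\frac12$, bounds the resulting triple integral of $h$ by $2^k\operatorname{vol}(B')\int h$. Therefore
$$\int_{E(3t)\cap B'}\operatorname{tr}H\,d\theta\ge c\,\tau\delta^k.\tag{A.6}$$

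*Step 4: integration by parts.* Define $\eta$ by
$$\eta\delta=\sup_{\theta\in B_\delta}\max_\alpha|\langle\psi^\rho_\theta-\psi_\theta,\zeta_\alpha\rangle| .$$
Consider the locally Lipschitz functions
$$u_\alpha(\theta)=-\langle R_\theta,\zeta_\alpha\rangle,\qquad y_l(\theta)=-\langle R_\theta,\partial_lp_0\rangle .$$
By (A.3), (2.2) and (M),
$$\nabla y_l=H\big(e_l+O(\delta)\big).\tag{A.7}$$
Also $\nabla u_\alpha=H\langle\psi^\rho_\theta,\zeta_\alpha\rangle$, and $\langle\psi_\theta,\zeta_\alpha\rangle=L_\alpha\theta+o(\delta)$ because $\zeta_\alpha\in Z$. Hence
$$\nabla u_\alpha-\sum_l(L_\alpha\theta)_l\nabla y_l=H\epsilon_\alpha,\qquad|\epsilon_\alpha|\le C\eta'\delta.\tag{A.8}$$
Here $\eta'=\eta+o(1)$ as $\delta\to0$, and the $o(1)$ does not depend on $\rho$.

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $B'$, compactly supported in $B_\delta$, and with $|\nabla\chi|\le C/\delta$. Fix a smooth $\omega:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Put
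$$f(\theta)=\chi(\theta)\,\omega\big(\|R_\theta-R^*\|/t\big).$$

For $F$ Lipschitz with compact support, $u$ locally Lipschitz, and $\Omega$ antisymmetric, we have $\int\nabla F^\top\Omega\nabla u=0$. This follows by mollifying $u$ and integrating by parts. Apply it to the pairs $(f,u_\alpha)$ and $(f\,(L_\alpha\theta)_l,\ y_l)$. With (A.8), we obtain
$$\int f\sum_{\alpha,i,j,l}(\Omega_\alpha)_{ij}(L_\alpha)_{li}\,\partial_jy_l\,d\theta=\sum_\alpha\int\nabla f^\top\Omega_\alpha H\epsilon_\alpha\,d\theta.\tag{A.9}$$

By (A.7), (A.4) and (A.6), for small $\delta_0$ the left side is at least
$$(1-C\delta)\int f\operatorname{tr}H\,d\theta\ge c\,\tau\delta^k .$$

For the right side, (A.3) shows that
$$\nabla f=\omega\nabla\chi+t^{-1}Hd$$
for a vector $d(\theta)$ with $|d|\le C$, and both terms vanish outside $E(4t)$. In an eigenbasis of $H$, the matrix $\Omega_\alpha$ is still antisymmetric and so has zero diagonal. Only products $\lambda_i\lambda_j$ with $i\ne j$ therefore occur in $H\Omega_\alpha H$, and $|H\Omega_\alpha H|\le C\sigma_2(H)$.

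By (A.5), applied with $4t$, the right side of (A.9) is at most
$$C\eta'\int_{E(4t)}\big(\operatorname{tr}H+\sigma_2(H)/\tau\big)\,d\theta\le C\eta'\tau\delta^k .$$
The factor $\tau\delta^k$ cancels, so $\eta'\ge c$. Decreasing $\delta_0$ gives $\eta\ge c/2$, which proves (b).

*Step 5: part (a).* If $\sup_\theta\|\psi^\rho_\theta-\psi_\theta\|>1$, the lower bound is trivial. Otherwise apply (b) with $V_0=V$ and $D=\|\psi_0\|+2$, followed by the Cauchy–Schwarz inequality.

For the upper bound, the function $\rho^0$ of (4.2) satisfies
$$\mathrm E_z[\rho^0(X,\theta)-\rho^0(X,z)]=\tfrac12|m(\theta)-m(z)|^2 .$$
Since $Dm(0)=I$, it is a loss on small balls. Its Hessian and IF are
$$H_0=Dm^\top Dm,\qquad\psi^0_\theta=(Dm)^{-1}(\psi_0-m(\theta)).$$
Both $\psi^0_\theta$ and $\psi_\theta$ are within $O(\delta)$ of $\psi_0$. ∎

**Proof of Proposition 4.3:** Keep $\rho^0$, $H_0$ and $\psi^0$ from Step 5, and take $\delta$ so small that $|Dm-I|\le\frac12$ on $B_\delta$. For bounded $g$, define
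$$\Pi_\theta g=g-\langle g,p_\theta\rangle-\langle g,\nabla p_\theta\rangle\cdot\psi^0_\theta .$$
Then $\Pi_\theta g$ is orthogonal to $p_\theta$ and to each $\partial_jp_\theta$. Both $\Pi_\theta g$ and its $\theta$-derivative are bounded by $C\sup|g|$.

Choose finitely many disjoint cubes in $B_\delta$ with centers $\theta_q$ and diameters at most $d$. Let $\chi_q$ be a smooth cutoff with values in $[0,1]$, supported in cube $q$ and equal to $1$ on a smaller concentric open cube. Applying $\Pi_\theta$ coordinatewise, put
$$N_\theta=\sum_q\chi_q(\theta)\,(\theta-\theta_q)^\top H_0(\theta_q)\,\Pi_\theta\psi_{\theta_q},\qquad\rho=\rho^0-N .$$
We have $\sup_x|N_\theta|\le Cd$, with $C$ independent of the cutoffs.

By orthogonality and Taylor's formula, $|\langle N_\theta,p_z\rangle|\le Cd|z-\theta|^2$. So (L2) holds for small $d$. Differentiating $\langle N_\theta,\partial_jp_\theta\rangle=0$ gives
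$$H=H_0-\langle N_\theta,\nabla^2p_\theta\rangle=H_0+O(d).$$
So (L3) holds for small $d$, and (L1) is clear.

On the smaller cube about $\theta_q$, we have $\Pi_\theta\psi_{\theta_q}=\psi_{\theta_q}-\psi^0_\theta+O(d)$, uniformly in $x$. There $\nabla\rho=-H_0\psi_{\theta_q}+O(d)$, and so
$$\psi^\rho_\theta=\psi_{\theta_q}+O(d).$$
At $\theta=\theta_q$ all error terms vanish.

For (a), center the cubes at the given points. For (b), take $d$ small and let the smaller cubes fill all of $B_\delta$ except a set of measure less than $\eta$. ∎

**Proof of Proposition 5.1(a):** The field is pointwise differentiable off the null set $\{|Y|=b\}$. It is Lipschitz in $\theta$ with envelope $C(1+s)\in V$. Hence it is differentiable into $V^2$.

Suppose that $K\ne0$ satisfies (4.1), say
$$\partial_1(K\psi)_2-\partial_2(K\psi)_1=\gamma\cdot\psi.\tag{A.10}$$
For large $x$ we have $\psi=bY/|Y|$, and so
$$\partial_j\psi=\frac b{|Y|}\Big(\partial_jY+(\partial_j\log b)\,Y-\frac{Y\cdot\partial_jY}{|Y|^2}\,Y\Big).$$

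By Lemma 3.2(a) and (2.1), $Y$ is an invertible affine function of $(s,v)$. Let $y_v\ne0$ be its coefficient of $v$, and let $\lambda(Y)\not\equiv0$ be the linear part of $v$ as a function of $Y$. By (2.1), $\partial_jY$ is a quadratic polynomial in $Y$ with leading part $-\kappa_j\lambda(Y)^2y_v$. Thus (A.10) gives
$$(Y\cdot\partial_1Y)(KY)_2-(Y\cdot\partial_2Y)(KY)_1=|Y|^2Q(Y)\tag{A.11}$$
for a polynomial $Q$ of degree at most two. By algebraic independence, this holds for all $Y\in\mathbb R^2$.

The part of degree four on the left is
$$-\lambda(Y)^2\,(y_v\cdot Y)\,\big(\kappa_1(KY)_2-\kappa_2(KY)_1\big).$$
A nonzero product of real linear forms is not divisible by $|Y|^2$. So the last factor vanishes identically. Since $K$ is symmetric, we may rescale it to $K=\kappa\kappa^\top$, with $\kappa$ evaluated at $\theta_0$.

Let $e=(\kappa_2,-\kappa_1)^\top$. Then (A.10) reads $\kappa\cdot\partial_e\psi=\gamma\cdot\psi$. By (2.1), $\partial_es=\partial_ev=0$, so $\partial_eY$ is affine in $Y$. Identity (A.11) now says that $|Y|^2$ divides $(Y\cdot\partial_eY)(\kappa\cdot Y)$. Being irreducible over $\mathbb R$, it divides $Y\cdot\partial_eY$. Therefore
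$$\partial_eY=(c_1I+c_2J)Y,$$
where $J$ is rotation by a right angle. With $U=\{|Y|<b\}$, it follows that
$$\partial_e\psi=M\psi+c_3\psi1_U,\qquad M=(\partial_e\log b)I+c_2J,\qquad c_3=c_1-\partial_e\log b .$$

The coordinates of $\psi$ are linearly independent on every interval. Considering large $x$ gives $\gamma=M^\top\kappa$. Hence $c_3(\kappa\cdot\psi)1_U=0$ a.e., so $c_3=0$ or $U$ is empty.

In either case $\partial_e\psi=M\psi$ a.e., and so $\mathrm E\,\partial_e\psi=0$. But differentiating $\langle\psi_\theta,p_\theta\rangle=0$ gives $\mathrm E\,\partial_e\psi=-e\ne0$, a contradiction. ∎

**Proof of Proposition 5.1(b):** The field is $\sigma\psi(u)$, where $u=(x-\mu)/\sigma$ and $\psi$ is the OMSE for $\Lambda=(u,u^2-1)^\top$. It is differentiable into $V^2$, because $\psi$ is bounded, Lipschitz and piecewise smooth.

By (3.3) the OMSE is unique, so $\psi^1$ is odd and $\psi^2$ is even. Averaging $Y(u)$ with $\operatorname{diag}(-1,1)Y(-u)$ does not change its clipped value. By Lemma 3.2(a), we may thus take
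$$Y=\big(A_1u,\ A_2(u^2-z)\big)^\top,\qquad A_1,A_2,z>0 .$$

Condition (4.1) becomes
$$u(K\psi')_1-(K\psi')_2=\gamma\cdot\psi.\tag{A.12}$$
Put $F=|Y|^2$. For large $u$, (A.12) shows that the quartic $F$ divides $F'T$, where
$$T=K_{11}A_1u^2-K_{22}A_2(u^2-z)+K_{12}\,u\big(A_2(u^2-z)-A_1\big).$$

If $A_1^2\ne4zA_2^2$, the four complex roots of $F$ are simple. Then $F$ divides $T$, which has degree at most three. So $T=0$, and hence $K=0$.

Now let $A_1^2=4zA_2^2$ and $K\ne0$. Then $F=A_2^2(u^2+z)^2$, so $T(i\sqrt z)=0$. This gives $K_{12}=0$ and $K_{22}=\sqrt z\,K_{11}\ne0$. Where $|Y|>b$,
$$\psi=b\,\frac{(2\sqrt z\,u,\ u^2-z)^\top}{u^2+z},\tag{A.13}$$
and the left side of (A.12) equals $-K_{11}\psi^1$. Where $|Y|<b$, the left side is zero. So the latter set is empty, and (A.13) holds everywhere.

Centering gives $\mathrm E[z/(u^2+z)]=\frac12$. The conditions $\mathrm E\,\psi^1u=\mathrm E\,\psi^2(u^2-1)=1$ then read $b\sqrt z=b(1-z)=1$. Hence $\sqrt z=(\sqrt5-1)/2$. But at this value, with $\phi$ and $\Phi$ the standard normal density and distribution function,
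$$\mathrm E\frac z{u^2+z}=\sqrt z\ \frac{1-\Phi(\sqrt z)}{\phi(\sqrt z)}=0.503\ldots\ne\tfrac12,$$
a contradiction. ∎

**Proof of Theorems 5.2 and 5.3:** Fix one of the criteria, and let $\psi$ be its optimal field. By Lemma 3.3 and Proposition 5.1, $\psi$ is twisted at $\theta_0$ and has bounded multipliers nearby.

Suppose that the assertion fails throughout $B_\delta$ with a small number $\varepsilon$ in place of $c\delta^2$. Then, uniformly on $B_\delta$,
$$\mathrm{GES}(\psi^\rho_\theta)\le D,\qquad\mathrm E_\theta|\psi^\rho_\theta-\psi_\theta|^2\le C\varepsilon,\tag{A.14}$$
with $C,D$ independent of $\rho$, $\delta$ and $\varepsilon$. To see this:

- For (a), use (3.3).
- For (b), use (3.2) together with $\mathrm E|\psi|^2=b_{\min}^2$ and $\mathrm E|\psi^\rho|^2\le(b_{\min}+\varepsilon)^2$.
- For (c), both terms in eff.ru coincide at the RMXE. So the variance and the GES of $\psi^\rho$ exceed those of $\psi$ by at most $C\varepsilon$, and (3.2) applies.
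- For (d), use (3.2) with $b'\le b$.

Apply Theorem 4.2(b), with $V_0$ the bounded functions of compact support. Its hypothesis holds because $\|\psi^\rho_\theta\|\le\mathrm{GES}(\psi^\rho_\theta)\le D$. On the supports of the $\zeta_\alpha$, the densities $p_\theta$ are uniformly bounded below. So Cauchy–Schwarz and (A.14) give
$$c\,\delta\le\sup_\theta\max_\alpha|\langle\psi^\rho_\theta-\psi_\theta,\zeta_\alpha\rangle|\le C\sqrt\varepsilon .$$
This is impossible when $\varepsilon$ is a sufficiently small fixed multiple of $\delta^2$. ∎
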